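# LEARNING WITH FINITE MEMORY FROM DEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**0. Abstract and summary.** Hellman and Cover showed that the infimum $P^*(m)$ of the long-run error probability of a time-invariant $m$-state test between two i.i.d. sources is $F(\gamma^{m-1})$. Here $\gamma$ is the quotient of the extreme likelihood ratios, and $F(s)=1/(1+s^{1/2})$ for equal priors. This paper removes the assumption of independence.

Take two stationary sources on any alphabet. Suppose that the joint law of past and future lies between $a>0$ and $b<\infty$ times the product law, and put $K=b/a$. We prove that there is a constant $\gamma$ such that
$$F(K^{8}\gamma^{m-1})\le P^*(m)\le F(K^{-8}\gamma^{m-1})\qquad\text{for every } m\ge2 .$$
The case $K=1$ is exactly the Hellman–Cover theorem.

For binary Markov chains with positive transition matrices $Q_0,Q_1$ we find $\gamma$ in closed form,
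$$\gamma=\max_{x,\,x',\ y\ne y'}\ \frac{Q_0(x,y)\,Q_1(x',y')}{Q_1(x,y)\,Q_0(x',y')},$$
and show that $F(\gamma^m)\le P^*(m)\le F(\gamma^{m-2})$. For chains on $k$ letters we determine $\log\gamma$ within a factor $4(k-1)$, and prove that a factor $k^{1-\eta}$ is NP-hard. Finally, the condition $b<\infty$ cannot be dropped: for a pair of uniformly ergodic chains with bounded likelihood ratios, $-\log P^*(m)$ is asymptotic to an explicit multiple of $m^2$.

**1. Introduction.** Let $X_1,X_2,\dots$ be a stationary sequence in an arbitrary measurable space. Under hypothesis $H_t$, $t=0,1$, which has prior probability $\pi_t>0$, the sequence has law $P_t$ and one-dimensional marginal $\nu_t$.

An $m$-state *automaton* consists of an initial state $T_0$, a decision $d(i)\in\{H_0,H_1\}$ for each state $i$, and a measurable family of stochastic matrices $p(x)=[p_{ij}(x)]$. On reading $X_n=x$, it moves from $T_{n-1}=i$ to $T_n=j$ with probability $p_{ij}(x)$. It has no access to earlier observations except through its state. Put
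$$\mu_i^t=\lim_{N\to\infty}N^{-1}\sum_{n<N}P_t(T_n=i).\tag{1}$$
The limit exists by the mean ergodic theorem, applied to the power-bounded operator $g\mapsto p(x_1)g(x_2,x_3,\dots)$ on $L^2(P_t;\mathbb R^m)$. The long-run probability of error is
$$P(e)=\pi_0\alpha+\pi_1\beta,\qquad \alpha=\sum_{d(i)=H_1}\mu_i^0,\qquad \beta=\sum_{d(i)=H_0}\mu_i^1,\tag{2}$$
and $P^*(m)$ is its infimum over $m$-state automata.

Define the continuous nonincreasing function
$$F(s)=\frac{2(\pi_0\pi_1s)^{1/2}-1}{s-1}\quad\text{if } s>\max\Big\{\frac{\pi_0}{\pi_1},\frac{\pi_1}{\pi_0}\Big\},\qquad F(s)=\min\{\pi_0,\pi_1\}\quad\text{otherwise},\tag{3}$$
with $F(\infty)=0$. We use an elementary fact from the proof of Theorem 3 of [5]. For $s\ge1$, $F(s)$ is the minimum of $\pi_0\alpha+\pi_1\beta$ over $\alpha,\beta\in[0,1]$ subject to
$$s\,\alpha\beta\ge(1-\alpha)(1-\beta),\tag{4}$$
and the minimum occurs where (4) is an equality. Let
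$$\gamma_\nu=\sup_A\frac{\nu_0(A)}{\nu_1(A)}\cdot\sup_A\frac{\nu_1(A)}{\nu_0(A)},$$
where $A$ runs over sets with $\nu_0(A)+\nu_1(A)>0$. The theorem of Hellman and Cover [5] is that $P^*(m)=F(\gamma_\nu^{m-1})$ for independent observations.

In place of independence we assume that there are constants $0<a\le1\le b<\infty$ with
$$a\,P_t(A)P_t(B)\le P_t(A\cap B)\le b\,P_t(A)P_t(B)\tag{5}$$
for $t=0,1$, all $n$, all $A\in\sigma(X_1,\dots,X_n)$ and all $B\in\sigma(X_{n+1},X_{n+2},\dots)$. We write $K=b/a$. Condition (5) holds for every finite-alphabet Markov chain of finite order with positive transition probabilities. It also holds for every hidden Markov source with a positive finite transition matrix, whatever the emission laws. Independent sources have $K=1$.

Under dependence $T_n$ need not be a Markov chain, and the source can carry information on the automaton's behalf. The marginal constant $\gamma_\nu$ then no longer gives the answer. Neither does the quotient of the extreme conditional likelihood ratios, which can be too large (Example 2) or too small (Theorem 5).

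Sections 2 and 3 prove the general result, Theorem 3. Its main step is Lemma 3, which shows that automata can be cut and joined at a cost independent of their size. Section 4 solves the binary Markov case, and Section 5 treats larger alphabets. Section 6 shows that the exponential law can fail when $b=\infty$. Examples are in Section 7.

Three devices are taken from [5]: the spread of an automaton, its relation to the error through (4), and the slowing of the extreme states. Later work, surveyed in [2], includes several hypotheses [8] and deterministic automata [1], both for independent data. Time-varying rules [4] form a different problem.

The closest result known to us that permits dependence is that of Managoli and Prabhakaran [7]. There an adversary picks each conditional law from one of two convex sets, and the minimax exponent is the smallest Hellman–Cover exponent over pairs of laws from the two sets. For a given pair of dependent sources this supplies an upper bound on $P^*(m)$ but no converse, and the bound is trivial when the two sets meet. Bucklew and Ney [3] test between Markov chains under another kind of memory constraint, with the rate of decay in the sample size as their criterion. Factorization conditions like (5) have been used for testing with unlimited memory [6]. We know of no earlier determination of the rate of $P^*(m)$ for general pairs of Markov chains, even on two letters.

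**2. A lower bound for $P(e)$.** Assume for now that $\gamma_\nu<\infty$, so that $\nu_0$ and $\nu_1$ have the same null sets. The other case is settled in Theorem 3.

DEFINITION. An automaton is *irreducible* if both matrices $\int p(x)\,\nu_t(dx)$ are irreducible.

LEMMA 1. *The pair $(\alpha,\beta)$ of any $m$-state automaton is a limit of the pairs of irreducible automata with at most $m$ states.*

PROOF. The two matrices $\int p\,d\nu_t$ have the same graph. States not accessible from $T_0$ in this graph are almost surely never visited, so we delete them. Now reset the automaton to $T_0$ with probability $\varepsilon$ at each step, independently of the data. The result is irreducible. By stationarity of the source, its long-run probability of state $i$ is
$$\sum_{n\ge0}\varepsilon(1-\varepsilon)^nP_t(T_n=i),$$
where $T_n$ refers to the original automaton. As $\varepsilon\to0$, this Abel mean tends to the Cesàro limit (1). □

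Let $P_{t,i}$ be the law of the state path under $H_t$ when $T_0=i$. Let $A\subset\{T_n=i\}$ be an event determined by $T_0,\dots,T_n$, and let $G$ be a measurable set of paths. Given the observations, the probability of $A\cap\{(T_n,T_{n+1},\dots)\in G\}$ is a function of $X_1,\dots,X_n$ times a function of $X_{n+1},X_{n+2},\dots$. Hence (5) and stationarity give
$$a\,P_t(A)P_{t,i}(G)\le P_t\big(A,\ (T_n,T_{n+1},\dots)\in G\big)\le b\,P_t(A)P_{t,i}(G).\tag{6}$$
By the left inequality, every finite path in the graph is followed with positive probability. In an irreducible automaton, any given state is therefore reached in the next $m$ steps with conditional probability bounded away from zero. Thus all hitting times have geometric tails.

DEFINITION. For $i\ne j$, let $e_t(i,j)$ be the $P_{t,i}$-probability of reaching $j$ before returning to $i$. Staying at $i$ counts as a return. For an irreducible automaton these numbers are positive, and we put
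$$R(i,j)=\frac{e_0(i,j)\,e_1(j,i)}{e_1(i,j)\,e_0(j,i)}.$$

LEMMA 2. *In an irreducible automaton all $\mu_i^t$ are positive, and*
$$K^{-1}\frac{e_t(i,j)}{e_t(j,i)}\le\frac{\mu_j^t}{\mu_i^t}\le K\frac{e_t(i,j)}{e_t(j,i)}.\tag{7}$$
*Further, let $L$ be a nonempty set of states and let $j\notin L$. For $i\in L$, let $g_t(i)$ be the $P_{t,i}$-expected number of visits to $j$ before the first return to $L$. Then*
$$a\sum_{i\in L}\mu_i^tg_t(i)\le\mu_j^t\le b\sum_{i\in L}\mu_i^tg_t(i).\tag{8}$$

PROOF. Count the times $n<N$ at which $T_n=i$ and the next visit to $\{i,j\}$ is at $j$. This count differs by at most one from the count with $i$ and $j$ exchanged. Take expectations, apply (6), divide by $N$ and let $N\to\infty$. We get $a\mu_i^te_t(i,j)\le b\mu_j^te_t(j,i)$. Some $\mu_i^t$ is positive, so all are, and (7) follows.

For (8), split $\{T_n=j\}$ according to the time $n-r$ and place $i$ of the last visit to $L$. The probability that there has been no such visit tends to zero. By (6), the term $(r,i)$ lies between $a$ and $b$ times
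$$P_t(T_{n-r}=i)\,P_{t,i}(T_1,\dots,T_r\notin L,\ T_r=j).$$
The second factors sum over $r$ to $g_t(i)<\infty$. Averaging over $n$ gives (8). □

DEFINITION. Following [5], put $\lambda_i=\mu_i^0/\mu_i^1$, and call $\max_i\lambda_i/\min_i\lambda_i$ the *spread*. Let $\sigma_m$ be the supremum of the spreads of irreducible automata with at most $m$ states.

By (7),
$$K^{-2}R(i,j)\le\lambda_j/\lambda_i\le K^2R(i,j).\tag{9}$$
With two states, $e_t(i,j)=\int p_{ij}\,d\nu_t$, so the supremum of $R(1,2)$ is $\gamma_\nu$. Therefore
$$K^{-2}\gamma_\nu\le\sigma_2\le K^2\gamma_\nu.\tag{10}$$

LEMMA 3. *For all $m,n\ge2$,*
$$K^{-8}\sigma_m\sigma_n\le\sigma_{m+n-1}\le K^4\sigma_m\sigma_n.\tag{11}$$

PROOF. *Cutting.* Take an irreducible automaton with $N\le m+n-1$ states, numbered so that $\lambda_1\le\dots\le\lambda_N$. We may suppose $N>m$. Merge $L=\{1,\dots,m\}$ into one state $*$. At each step spent in $*$, the new automaton draws $i\in L$ with probability $w_i$ proportional to $\mu_i^1$, and moves as $i$ would. Every move into $L$ becomes a move to $*$.

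The new automaton is irreducible and has at most $n$ states. Let $g_t(i)$ be as in Lemma 2 for the old automaton, with $j=N$. An excursion from $*$ makes on average $\sum w_ig_t(i)$ visits to $N$. Applying (8) to the new automaton gives
$$\frac{\sum w_ig_0(i)}{\sum w_ig_1(i)}\le K\sigma_n.$$
Now apply (8) to the old automaton. Since $\mu_i^0\le\lambda_m\mu_i^1$ on $L$,
$$\lambda_N\le K\lambda_m\frac{\sum w_ig_0(i)}{\sum w_ig_1(i)}\le K^2\sigma_n\lambda_m.$$
Repeat the argument with $L=\{m,\dots,N\}$ and $j=1$. The merged automaton now has $m$ states, and $\mu_i^0\ge\lambda_m\mu_i^1$ on $L$. This gives $\lambda_1\ge\lambda_m/(K^2\sigma_m)$, which proves the right half of (11).

*Joining.* Take irreducible automata with at most $m$ and $n$ states and with spreads $s$ and $s'$. If either spread is 1, then $\sigma_{m+n-1}\ge ss'$ trivially. Otherwise identify a state of largest $\lambda$ in the first with a state of smallest $\lambda$ in the second. In this common state $r$, a fair coin decides at each step which rule is used. The joined automaton is irreducible and has at most $m+n-1$ states.

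Let $i$ be a state of smallest $\lambda$ in the first automaton. Joining leaves $e_t(i,r)$ unchanged and halves $e_t(r,i)$, so it preserves $R(i,r)$. Using (9) before and after joining, we find $\lambda_r/\lambda_i\ge K^{-4}s$ in the joined automaton. In the same way $\lambda_j/\lambda_r\ge K^{-4}s'$ for some $j$. This proves the left half. □

THEOREM 1. *The limit $\gamma=\lim\sigma_m^{1/(m-1)}$ exists and is finite, and for all $m\ge2$*
$$K^{-4}\gamma^{m-1}\le\sigma_m\le K^8\gamma^{m-1}.\tag{12}$$

PROOF. By (10) and (11), all $\sigma_m$ are finite. The sequence $K^4\sigma_{n+1}$ is submultiplicative in $n$, and $K^{-8}\sigma_{n+1}$ is supermultiplicative. By Fekete's lemma their $n$th roots converge, the first to its infimum and the second to its supremum. The two limits are equal. □

THEOREM 2. $P^*(m)\ge F(\sigma_m)$.

PROOF. This is the argument of [5]. For an irreducible automaton, $\alpha\ge(1-\beta)\min\lambda_i$ and $\beta\ge(1-\alpha)/\max\lambda_i$. So (4) holds with $s=\sigma_m$. By Lemma 1 it holds for every $m$-state automaton. □

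**3. A class of nearly optimal automata.** To *slow* a state by the factor $\delta$ is to let it follow its rule with probability $\delta$ and stay put otherwise.

LEMMA 4. *If $i\ne j$ are states of an irreducible automaton with at most $m$ states, then $P^*(m)\le F(K^{-2}R(i,j))$.*

PROOF. Put $s=K^{-2}R(i,j)$. If $s\le1$, a constant decision suffices. Otherwise slow $i$ by $\delta$ and $j$ by $\kappa\delta$. Decide $H_0$ in $j$ and $H_1$ elsewhere.

For $L=\{i,j\}$, slowing multiplies the numbers $g_t$ in (8) by $\delta$ or $\kappa\delta$. So the remaining states have total probability $O(\delta)$. Slowing also multiplies $e_t(i,j)$ by $\delta$ and $e_t(j,i)$ by $\kappa\delta$. In terms of the original $e_t$, (7) gives
$$\frac{\mu_i^0}{\mu_j^0}\le\xi:=K\kappa\frac{e_0(j,i)}{e_0(i,j)},\qquad \frac{\mu_j^1}{\mu_i^1}\le\zeta:=\frac K\kappa\,\frac{e_1(i,j)}{e_1(j,i)}.$$
Hence $\alpha\le\xi/(1+\xi)+O(\delta)$ and $\beta\le\zeta/(1+\zeta)$. Since $\xi\zeta=1/s$, the point $(\xi/(1+\xi),\zeta/(1+\zeta))$ traces the equality curve of (4), apart from its endpoints, as $\kappa$ runs over $(0,\infty)$. Let $\delta\to0$ and take the infimum over $\kappa$. □

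THEOREM 3. *Assume (5). If $\gamma_\nu<\infty$, then with $\gamma$ as in Theorem 1,*
$$F(K^8\gamma^{m-1})\le P^*(m)\le F(K^{-8}\gamma^{m-1}),\qquad m\ge2,\tag{13}$$
*and $\gamma>1$ unless $P_0=P_1$. If $\gamma_\nu=\infty$, then $P^*(m)=0$ for $m\ge2$, so that (13) holds with $\gamma=\infty$.*

REMARK. For $K=1$, (10) and (12) give $\gamma=\gamma_\nu$, and (13) becomes the equality of [5].

REMARK. For finite $\gamma$, the product $\gamma^{m/2}P^*(m)$ stays between two positive constants. By (12), a single value $\sigma_m$ confines $\log\gamma$ to an interval of length $12(\log K)/(m-1)$.

PROOF OF THEOREM 3. The left side of (13) follows from Theorems 1 and 2. Lemma 4, (9) and the continuity of $F$ give $P^*(m)\le F(K^{-4}\sigma_m)$. With (12), this gives the right side.

Next, both sources are ergodic. Indeed, an invariant event $B$ lies in $\sigma(X_{n+1},X_{n+2},\dots)$ for every $n$. So the left half of (5) extends to all events $A$, and $A=B^c$ gives $P_t(B)\in\{0,1\}$.

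If $P_0\ne P_1$, some measurable rectangle $A_1\times\dots\times A_n$ has different probabilities under the two laws. A finite automaton can count its occurrences in successive blocks of $N$ observations, compare the frequency with a threshold, and display the verdict on the last complete block. By stationarity and the ergodic theorem, its error tends to zero as $N\to\infty$. Thus $P^*(m)\to0$, and (13) forces $\gamma>1$.

Finally, Lemmas 2 and 4 did not use $\gamma_\nu<\infty$. If $\gamma_\nu=\infty$, two-state automata with $p_{12}$ and $p_{21}$ everywhere positive make $R(1,2)$ arbitrarily large. Lemma 4 then gives $P^*(2)=0$. □

**4. Markov sources.** In this section and the next, the source under $H_t$ is a stationary Markov chain on $k\ge2$ letters with positive transition matrix $Q_t$. Write
$$l(x,y)=Q_0(x,y)/Q_1(x,y),\qquad \Lambda=\max l/\min l.$$

The converse in [5] bounds the ratio of consecutive $\lambda_i$. We proceed differently. We show that every level $c$ between the extreme $\lambda_i$ is covered by some state, in a sense defined below, and that one state covers only a short range of levels.

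Fix an irreducible automaton. Let $u_i^t(x)$ be the long-run probability of $\{T_n=i,X_n=x\}$, and $v_i^t(y)$ that of $\{T_n=i,X_{n+1}=y\}$. Then
$$v_i^t(y)=\sum_xu_i^t(x)Q_t(x,y)>0,\qquad u_j^t(y)=\sum_iv_i^t(y)p_{ij}(y).\tag{14}$$
In particular $u_i^0(x)$ and $u_i^1(x)$ vanish together. For $c>0$ and a set $B$ of letters, put
$$w_i(x,B;c)=u_i^0(x)Q_0(x,B)-c\,u_i^1(x)Q_1(x,B),$$
$$\varphi_i(x,B;c)=\min\{w_i(x,B;c),\,-w_i(x,B^c;c)\}.$$
Call $B$ *proper* if neither $B$ nor $B^c$ is empty.

DEFINITION. State $i$ *covers* $c$ if $B_i(c)=\{y:v_i^0(y)>c\,v_i^1(y)\}$ is proper and $\sum_x\varphi_i(x,B_i(c);c)\ge0$.

LEMMA 5. *Every $c$ with $\min\lambda_i<c<\max\lambda_i$ is covered by some state.*

PROOF. Let
$$D_i=\sum_y\big(v_i^0(y)-cv_i^1(y)\big)^+-\sum_x\big(u_i^0(x)-cu_i^1(x)\big)^+.$$
The second identity in (14) and the subadditivity of the positive part give $\sum_iD_i\ge0$. The first identity, together with $w-(w+w')^+=\min\{w,-w'\}$, gives $D_i=\sum_x\varphi_i(x,B_i(c);c)$. If $B_i(c)$ is not proper, one argument of each minimum is zero, so $D_i\le0$. It therefore suffices to show that some $B_i(c)$ is proper.

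Suppose none is. Then $B_i(c)$ is the whole alphabet for $i$ in $C=\{i:\lambda_i>c\}$, and is empty for the other states. Let $J^t=\sum_{i\in C,\,j\notin C}\sum_yv_i^t(y)p_{ij}(y)$ be the flow out of $C$. It is positive by irreducibility, and comparing terms gives $J^0>cJ^1$. But $J^t$ also equals the flow into $C$, and comparing terms there gives $J^0\le cJ^1$. This is a contradiction. □

LEMMA 6. *For a proper set $B$, let*
$$U_B=\max\Big\{1,\max_x\frac{Q_0(x,B)}{Q_1(x,B)}\Big\},\qquad V_B=\max\Big\{1,\max_x\frac{Q_1(x,B^c)}{Q_0(x,B^c)}\Big\}.$$
*If $\sum_x\varphi_i(x,B;\cdot)$ is nonnegative at both $c$ and $c'>c$, then $c'/c\le U_BV_B$.*

PROOF. Suppose $\Gamma=c'/c>U_BV_B$. Choose $z$ with $U_B<z<\Gamma/V_B$. Put $\theta=(\Gamma-z)/(z-1)>0$, so that $\theta+\Gamma=z(\theta+1)$.

Take a letter $x$ with $u_i^1(x)>0$, and write $q_t=Q_t(x,B)$ and $r=u_i^0(x)/(cu_i^1(x))$. Then
$$\theta\varphi_i(x,B;c)+\varphi_i(x,B;c')=c\,u_i^1(x)\,h(r),$$
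where
$$h(r)=\theta\min\{rq_0-q_1,\ (1-q_1)-r(1-q_0)\}+\min\{rq_0-\Gamma q_1,\ \Gamma(1-q_1)-r(1-q_0)\}.$$
The function $h$ increases for $r\le1$, is linear on $[1,\Gamma]$, and decreases for $r\ge\Gamma$. Moreover
$$h(1)=(\theta+1)(q_0-zq_1)<0,\qquad h(\Gamma)=(\theta+1)\big(z(1-q_1)-\Gamma(1-q_0)\big)<0.$$
So $h<0$ everywhere. Letters with $u_i^1(x)=0$ contribute nothing, and not every letter is of this kind. Summing over $x$ contradicts the hypothesis. □

The set $B_i(c)$ shrinks as $c$ grows, so it takes at most $k-1$ proper values. By Lemma 6, the values of $\log c$ covered by one state have Lebesgue measure at most $(k-1)\max_B\log(U_BV_B)$. Lemma 5 now yields
$$\sigma_m\le\Big(\max_BU_BV_B\Big)^{(k-1)m}\le\Lambda^{(k-1)m}.\tag{15}$$

For the constructions we need a version of Lemma 4 without the factor $K$.

LEMMA 7. *Let $Z$ be a nonempty set of states of an irreducible automaton. Let $e_t^Z(i,j)$ be the $P_{t,i}$-probability that the first state of $Z$ visited after time 0 is $j$. Slow each $i\in Z$ by $\kappa_i\delta$, where $\kappa_i>0$. As $\delta\to0$, $\mu^t$ tends to the unique probability vector $\mu$ supported on $Z$ such that*
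$$\sum_{i\in Z}\mu_i\kappa_ie_t^Z(i,j)=\mu_j\kappa_j,\qquad j\in Z.\tag{16}$$

PROOF. By (8), the mass outside $Z$ is $O(\delta)$. For $i\in Z$ we have $u_i^t\ge(1-\kappa_i\delta)u_i^tQ_t$ coordinatewise, and $u_i^t$ and $u_i^tQ_t$ have the same total. Every limit point of $u_i^t$ is therefore invariant under $Q_t$, and so has the form $\mu_i\nu_t$.

Let $e_t^Z(i,j\mid x)$ be the passage probability of the unslowed automaton when the preceding letter is $x$. Its $\nu_t$-average is $e_t^Z(i,j)$. Passages from $Z\setminus\{j\}$ to $j$ alternate with passages from $j$ to $Z\setminus\{j\}$. After division by $\delta$, this gives
$$\sum_{i\in Z\setminus\{j\}}\sum_x\kappa_iu_i^t(x)e_t^Z(i,j\mid x)=\sum_{i\in Z\setminus\{j\}}\sum_x\kappa_ju_j^t(x)e_t^Z(j,i\mid x).$$
Every limit point thus satisfies (16). The solution is unique because $e_t^Z$ is an irreducible stochastic matrix. □

COROLLARY 1. *If $i\ne j$ are states of an irreducible $m$-state automaton, then*
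$$P^*(m)\le F(R(i,j)),\qquad \gamma^{m-1}\ge R(i,j).\tag{17}$$
*Also $P^*(m)\le F(\gamma_\nu^{m-1})$ and $\gamma\ge\gamma_\nu$.*

PROOF. With $Z=\{i,j\}$, Lemma 7 lets us repeat the proof of Lemma 4 with $K$ replaced by 1.

Next, join $N$ copies of the automaton in a row as in Lemma 3, identifying $j$ in each copy with $i$ in the following one. Let $Z$ consist of the junctions and the two ends. Then (16) describes a birth-and-death chain in which $\lambda$ is multiplied by $R(i,j)$ across each link. Hence $\sigma_{N(m-1)+1}\ge R(i,j)^N$. Let $N\to\infty$.

Last, let $Z$ contain all states, with $\kappa_i=1$. Then (16) is the stationary equation for independent observations with law $\nu_t$. So the errors and spreads that irreducible automata attain for those observations can be approached for the Markov source. Apply (12) and (13) to the independent pair. □

THEOREM 4. *For Markov chains on $\{0,1\}$ with positive transition matrices,*
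$$\gamma=\max_{x,\,x',\ y\ne y'}\frac{l(x,y)}{l(x',y')},\tag{18}$$
*and for every $m\ge2$*
$$F(\gamma^m)\le P^*(m)\le F(\gamma^{m-2}).\tag{19}$$

REMARK. The formula $F(\gamma^{m-1})$ is thus correct to within one state, however slowly the chains mix.

PROOF. Let $\gamma_*\ge1$ be the right side of (18). It suffices to prove (19) for $\gamma_*$, since (13) then forces $\gamma=\gamma_*$. Note that
$$l(x,1)>1\iff l(x,0)<1.\tag{20}$$
Hence $U_{\{1\}}V_{\{1\}}$ is either 1 or $\max_xl(x,1)/\min_xl(x,0)$. In both cases it is at most $\gamma_*$, and the same holds for $B=\{0\}$. Theorem 2 and (15) give the lower bound.

For the upper bound we may suppose, after renaming the letters if necessary, that $\gamma_*=l(x,1)/l(x',0)>1$.

*Case* I: $(x,x')=(0,1)$. Since $\nu_t(1)/\nu_t(0)=Q_t(0,1)/Q_t(1,0)$, we have $\gamma_\nu=\gamma_*$. Corollary 1 applies.

*Case* II: $x=x'$. Suppose first that $x=1$. On the letter 1, state 1 moves to 2 and state $m$ moves to 1. On the letter 0 both stay put. An intermediate state returns to state 1 on the letter 0. On the letter 1 it moves up one with probability $\eta$, and otherwise stays put. Whenever the automaton is in an intermediate state, the last letter read was 1. Hence
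$$e_t(1,m)=\nu_t(1)\Big(\frac{\eta Q_t(1,1)}{Q_t(1,0)+\eta Q_t(1,1)}\Big)^{m-2},\qquad e_t(m,1)=\nu_t(1).$$
So $R(1,m)\to\gamma_*^{m-2}$ as $\eta\to0$, and (17) applies. If $x=0$, exchange the two letters in the construction. Then $R(m,1)\to\gamma_*^{m-2}$.

*Case* III: $(x,x')=(1,0)$. Use the counter on $\{1,\dots,m\}$ that moves up on 1 and down on 0 whenever it can. A word that drives it from 1 to its first visit to $m$, without a return to 1, begins and ends with the letter 1. It contains equally many pairs 01 and 10, and $m-2$ more pairs 11 than 00. Complementing the letters maps these words bijectively onto the words for the passage from $m$ to 1. Therefore
$$\frac{e_t(1,m)}{e_t(m,1)}=\frac{\nu_t(1)}{\nu_t(0)}\Big(\frac{Q_t(1,1)}{Q_t(0,0)}\Big)^{m-2},\qquad R(1,m)=\frac{l(0,1)}{l(1,0)}\,\gamma_*^{m-2}.$$
By maximality, $l(1,1)\ge l(0,1)$ and $l(0,0)\le l(1,0)$. With (20), each of the inequalities $l(1,1)>1$ and $l(0,0)<1$ implies the other. One of them holds because $\gamma_*>1$. Thus $l(0,1)>1>l(1,0)$, so $R(1,m)\ge\gamma_*^{m-2}$, and (17) applies. □

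**5. Larger alphabets.** On $k$ letters, $\Lambda$ determines $\log\gamma$ to within a factor of order $k$. No efficient procedure does much better unless P = NP.

THEOREM 5. *For Markov chains on $k$ letters with positive transition matrices,*
$$\Lambda^{1/4}\le\gamma\le\Lambda^{k-1},\tag{21}$$
*and for no $k$ can the exponent $k-1$ be lowered. For each fixed $\eta\in(0,1)$, it is NP-hard, given rational $Q_0$ and $Q_1$, to find a number between $\log\gamma$ and $k^{1-\eta}\log\gamma$.*

PROOF. The upper bound follows from (15). For the lower bound, fix letters $x,y$ and use three states. On $x$, state 1 moves to 2 and state 3 moves to 1; on other letters they stay put. State 2 moves to 3 on $y$, and to 1 otherwise. Then $R(1,3)=l(x,y)$. By (17), $\gamma^2$ is at least both $l(x,y)$ and its reciprocal, so $\gamma^4\ge\Lambda$.

For sharpness, fix $z>1$ and use the letters $1,\dots,k$. Let $Q_0(x,x+1)=z\varepsilon$ and $Q_0(x,x-1)=Q_1(x,x\pm1)=\varepsilon$. Let all other off-diagonal entries be $\varepsilon^2$. Then $\nu_1$ is uniform. As $\varepsilon\to0$, $\nu_0(x)$ becomes proportional to $z^x$. So $\Lambda\to z$, while $\gamma\ge\gamma_\nu\to z^{k-1}$.

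For hardness, take a graph with $n$ vertices and independence number $I$. The letters are the vertices and one further letter $*$. For vertices $x\ne y$, set
$$Q_0(x,x)=\tfrac12,\qquad Q_1(x,x)=\tfrac14,\qquad Q_t(x,y)=\begin{cases}1/(4n),&x,y\text{ adjacent},\\ \varepsilon:=4^{-n^2-1}n^{-3},&\text{otherwise.}\end{cases}$$
The rest of row $x$, which is at least $\frac14$, goes to $*$. Row $*$ is uniform under both hypotheses. All $l(x,y)$ lie in $[\frac12,2]$. We shall prove that
$$\tfrac16I\log2\le\log\gamma\le I\log(73n^3).\tag{22}$$
This suffices, because the matrices have polynomial bit length, and approximating $I$ within $n^{1-\eta}$ is NP-hard for every $\eta>0$ [9].

*Lower bound in* (22). Let $x_1,\dots,x_I$ be an independent set. Use $2I+2$ states $S$, $W_1,\dots,W_{I+1}$, $C_1,\dots,C_I$, with these rules.

- On every letter, $S$ moves to $W_1$ and $W_{I+1}$ moves to $S$.
- For $j\le I$, state $W_j$ waits for the letter $x_j$ and then moves to $C_1$.
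- From $C_r$, the letter $x_j$ leads to $C_{r+1}$ if $r<I$, and to $W_{j+1}$ if $r=I$. A letter outside the independent set leads to $S$.

Here $e_t(W_{I+1},S)=1$. The passage from $S$ to $W_{I+1}$ succeeds if each of the first $I^2$ letters read in the states $C_r$ repeats its predecessor. This has probability $2^{-I^2}$ under $H_0$ and $4^{-I^2}$ under $H_1$. Otherwise, success requires that the first of those letters which is not a repetition be another member of the independent set. That has probability at most $I^2n\varepsilon\le4^{-I^2-1}$. So $R(S,W_{I+1})\ge\frac45\,2^{I^2}\ge2^{I^2/2}$. Now (17) and $2I+1\le3I$ give the bound.

*Upper bound in* (22). Fix a state of an irreducible automaton and omit its index. Discard the finitely many $c$ at which $w(x,B;c)=0$ for some nonempty $B$ and some $x$ with $u^1(x)>0$.

Suppose the state covers $c$. Let $B=B(c)$, and let $x=x(c)$ maximize $\varphi(x,B;c)$. The terms $\varphi(\cdot,B;c)$ have a nonnegative sum and are not all zero, so the maximum is positive. That is,
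$$u^0(x)Q_0(x,B)>c\,u^1(x)Q_1(x,B),\qquad u^0(x)Q_0(x,B^c)<c\,u^1(x)Q_1(x,B^c).$$
It follows that $c/2<u^0(x)/u^1(x)<2c$ and $Q_0(x,B)>Q_1(x,B)$. The last inequality forces $x$ to be a vertex, with $x\in B$ and $*\notin B$. Each of the $n+1$ terms is at most $u^0(x)$, so
$$\varphi(y,B;c)\ge-n\,u^0(x)\qquad\text{for every letter }y.\tag{23}$$

Put $D=73n^3$. Suppose the state also covers $c'\ge Dc$, with corresponding $B'$ and $x'$. The bounds on $u^0/u^1$ show that $x'\ne x$. Since $*\notin B$,
$$\varphi(x',B;c)\le c\,u^1(x')-\tfrac14u^0(x')\le-\tfrac18u^0(x').$$
By (23), $u^0(x')\le8n\,u^0(x)$. If $x$ and $x'$ were adjacent, then $x'\in B'$ would give
$$\varphi(x,B';c')\le u^0(x)-\frac{c'u^1(x)}{4n}\le\Big(1-\frac D{8n}\Big)u^0(x)<-8n^2u^0(x)\le-n\,u^0(x').$$
This contradicts (23) at $c'$. So covered levels whose pairwise ratios are at least $D$ yield distinct, pairwise nonadjacent vertices.

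The set of covered values of $\log c$ therefore meets each residue class modulo $\log D$ in at most $I$ points. Its measure is then at most $I\log D$. Lemma 5 gives $\sigma_m\le D^{Im}$, which completes the proof of (22). □

**6. The case of infinite $K$.** Let $X_1$ be uniform on $[0,1]$. Under $H_t$, let $X_{n+1}$ equal $X_n$ with probability $s_t$, and be a fresh uniform variable otherwise. Assume $0<s_1<s_0<1$. Both chains are uniformly ergodic, and their one-step likelihood ratio takes only two values. The left half of (5) holds with $a=1-s_0$, but the right half fails. Put
$$\tau=\frac{s_0(1-s_1)}{s_1(1-s_0)}.$$

THEOREM 6. *For these sources and $m\ge3$,*
$$F\big((1-s_0)^{1-m}\tau^{m(m-1)/2}\big)\le P^*(m)\le F\big(\tau^{(m-2)(m-3)/2}\big).$$
*In particular, $\log P^*(m)=-\frac14m^2\log\tau+O(m)$.*

REMARK. The indicators of $X_{n+1}=X_n$ are independent and form a sufficient statistic. By [5], the best automata fed only these indicators have error of order $\tau^{-m/2}$. The values $X_n$ add no information about the hypothesis, but they serve as storage.

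PROOF. Condition on the last time, up to $n+1$, at which a fresh value was drawn. With probability $(1-s_t)s_t^r$ it is $n+1-r$, for $r<n$. In that case $T_n$ arises from $T_{n-r}$ by $r$ applications of $p(y)$, where $y$ is uniform and independent of $T_{n-r}$. Averaging over $n$ gives
$$\mu^t=\mu^tM_t,\qquad M_t=\int_0^1M_{t,y}\,dy,\qquad M_{t,y}=(1-s_t)\sum_{r\ge0}s_t^r\,p(y)^r.\tag{24}$$
For an irreducible automaton $M_t$ is irreducible, so $\mu^t$ is positive and is determined by (24). The proofs of Lemma 1 and Theorem 2 therefore remain valid.

*Lower bound.* Number the states of an irreducible automaton in increasing order of $\lambda$. Let $C=\{1,\dots,r\}$ and let $C'$ be its complement. Fix $y$ and $i\in C$. Let $h(s)$ be the generating function of the time at which the chain $p(y)$, started at $i$, first enters $C'$. By (24),
$$(1-s_t)h(s_t)\le M_{t,y}(i,C')\le h(s_t).$$
Decomposing a path at its successive last exits gives
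$$h(s)=\sum\ \prod_{j=1}^q\frac{s\,p_{i_ji_{j+1}}(y)}{1-\psi_j(s)}.$$
The sum is over distinct states $i=i_1,\dots,i_q\in C$ and $i_{q+1}\in C'$. Here $\psi_j$ is the generating function of a first return to $i_j$ within $C\setminus\{i_1,\dots,i_{j-1}\}$.

Since $\psi_j(1)\le1$, the series $(1-\psi_j(s))/(1-s)$ has nonnegative coefficients, and so is nondecreasing in $s$. Each factor in the product thus grows by at most the factor $\tau$ from $s_1$ to $s_0$. As $q\le r$, we obtain
$$M_0(i,C')\le\tau^rM_1(i,C')/(1-s_1).$$
Also $M_0\ge M_1(1-s_0)/(1-s_1)$ entrywise, by (24).

Let $J^t>0$ be the stationary flow of $M_t$ from $C$ to $C'$, which equals the flow back. The two bounds give
$$\lambda_{r+1}\frac{1-s_0}{1-s_1}J^1\le J^0\le\lambda_r\frac{\tau^r}{1-s_1}J^1.$$
So $\lambda_{r+1}/\lambda_r\le\tau^r/(1-s_0)$. Multiply over $r$ and apply Theorem 2.

*Upper bound.* We add states one at a time, starting from the single state 1. Every move is triggered by one of finitely many disjoint short intervals, and a state stays put unless a move is specified.

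Given an irreducible automaton on $\{1,\dots,r\}$, add a state $r+1$ and two new intervals $A_r$ and $E_{r+1}$ of length $\varepsilon$. On $A_r$, each state $i\le r$ advances with probability $\eta$ one step along the route
$$r\to r-1\to\dots\to1\to r+1.$$
On $E_{r+1}$, state $r+1$ moves to 1. Put $q_t=\eta s_t/(1-s_t+\eta s_t)$. For $y\in A_r$ we have $M_{t,y}(i,r+1)=q_t^{\,i}$. The balance equation at $r+1$ is therefore
$$s_t\,\mu_{r+1}^t=\sum_{i\le r}\mu_i^t\,q_t^{\,i}.\tag{25}$$

Choose the parameters in the following order.

1. Take $\eta$ small, so that $q_0/q_1$ is close to $\tau$.
2. If $r\ge2$, shorten $E_r$ in the old automaton. This multiplies row $r$ of $M_t$, off the diagonal, by a constant independent of $t$, and changes no other row. So it preserves all quotients $\lambda_j/\lambda_i$, and it makes $\mu_r^t/\mu_i^t$, $i<r$, as large as we please. Make the term $i=r$ dominate the sum in (25) under both hypotheses.
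3. Take $\varepsilon$ small. The new chain $M_t$, watched on $\{1,\dots,r\}$, differs from the old by $O(\varepsilon)$. So the proportions among $\mu_1^t,\dots,\mu_r^t$ change as little as we please.

By (25), the new $\lambda_{r+1}/\lambda_1$ can be brought arbitrarily close to $\tau^rs_1/s_0$ times the old $\lambda_r/\lambda_1$. Since $\tau^rs_1/s_0>\tau^{r-1}$, we reach an automaton on $\{1,\dots,m-1\}$ with
$$\lambda_{m-1}/\lambda_1\ge\tau^{(m-2)(m-3)/2}.$$

Now add a state 0, with a move from 1 to 0 on one new interval and a move back on another new interval $E_0$. The proportions among the old states are unchanged. The ratio $\mu_0^t/\mu_1^t$ is the ratio of the two lengths, so $\lambda_0=\lambda_1$.

Shorten $E_0$ and $E_{m-1}$ by the factors $\delta$ and $\kappa\delta$, and decide $H_0$ only in state $m-1$. As $\delta\to0$, the mass concentrates on these two states while $s=\lambda_{m-1}/\lambda_0$ stays fixed. As in Lemma 4, the limits of $(\alpha,\beta)$ trace the equality curve of (4) when $\kappa$ varies. Hence $P^*(m)\le F(s)$. □

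**7. Examples.** The sources below are binary Markov chains, and $\pi_0=\pi_1=\frac12$.

EXAMPLE 1. Let the letter change at each step with probability $\frac14$ under $H_0$ and $\frac34$ under $H_1$. The marginals agree, and so do the two sets of conditional laws. Neither the marginal constant $\gamma_\nu$ nor the adversarial bound of [7] yields an error below $\frac12$. Theorem 4 gives $\gamma=9$ and
$$\frac1{1+3^m}\le P^*(m)\le\frac1{1+3^{m-2}}.$$
The obvious method stores the previous letter and runs the counter of [5] on the changes. It doubles the number of states, and so attains only half the optimal exponent.

EXAMPLE 2. Let $Q_0(0,1)=Q_1(1,1)=0.4$ and $Q_0(1,1)=Q_1(0,1)=0.1$. Then $\Lambda=16$, but $\gamma=6$. The largest and smallest likelihood ratios belong to the same next letter, and (18) does not allow them to be paired.

EXAMPLE 3. Let $Q_0(1,1)=Q_1(0,0)=0.2$ and $Q_0(0,0)=Q_1(1,1)=0.1$. Either pair of corresponding rows, treated as an i.i.d. problem, has Hellman–Cover constant $9/4$, and $\gamma_\nu=81/64$. Yet $\gamma=4$, attained by the counter of Case III.

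**8. Conclusions.** Under (5), the optimal error of an $m$-state test is $\gamma^{-m/2}$ up to constant factors, and the bounds reduce to the exact formula of [5] for independent data. For binary Markov chains $\gamma$ is given by (18), and the formula of [5] holds to within one state. For larger alphabets, Theorem 5 rules out an efficiently computable expression for the exponent unless P = NP.

The new effect of dependence is that the source lends memory to the automaton. A chain on $k$ letters can raise $\log\gamma$ to nearly $k-1$ times $\log\Lambda$. A chain on a continuum can change the exponent from linear to quadratic in $m$.

We have not found the exact value of $P^*(m)$ when $K>1$, even for binary chains. Nor do we know whether the constant-factor law holds for all finite irreducible chains, including those with forbidden transitions.
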